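# How Accurate Is Fast $k$-means++ Without Rejection Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson accelerate $k$-means++ by sampling according to the minimum of three random quadtree distances. They prove an approximation guarantee only after correcting this sampler by rejection sampling. We analyze the sampler on its own.

Its approximation ratio is $O(d^3\log k)$, regardless of the number of points and the aspect ratio. If each tree shifts all coordinates by the same random amount, this bound is tight, although squared distances are distorted by only $O(d^2)$ in expectation. If the coordinates are shifted independently, the ratio drops to $d$, up to factors polylogarithmic in $kd$. With fewer than three trees the ratio is unbounded, even for three points on a line.

## 1 Introduction

The $k$-means problem asks for $k$ centers minimizing the total squared distance from $n$ given points in $\mathbb R^d$ to their nearest centers. The standard initialization is $k$-means++ [2], which draws each center with probability proportional to its squared distance from the earlier ones. This rule, called $D^2$-sampling, gives an $O(\log k)$-approximation in time $\Theta(ndk)$.

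Cohen-Addad et al. [5] propose two faster algorithms. The first, Fast$k$-means++, replaces the Euclidean distance by the *multi-tree distance*, the smallest of the distances in three randomly shifted quadtrees. It takes time $\widetilde O(nd\log\Delta)$, where $\Delta$ is the aspect ratio. The second accepts or rejects each sample using locality-sensitive hashing, which adds a term $(n\log\Delta)^{1+\varepsilon}$ to the running time. The two find solutions of almost the same cost in the experiments of [5], but only the second comes with a guarantee. *How much is lost if we never reject?*

The multi-tree embedding distorts squared distances by $O(d^2)$ in expectation. This suggests a ratio of $O(d^2\log k)$, and that bound has been quoted in work on fast coresets [7]. It does not follow from the distortion, for two reasons. A minimum of tree metrics violates the triangle inequality, on which the analysis of $k$-means++ rests. Moreover, the distortion bound concerns a fixed set of centers. It is the rejection step that makes the centers independent of the trees.

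Existing robustness results do not fill the gap. The analyses of noisy $k$-means++ [4, 9, 16] require every sampling probability to be within a fixed factor of the correct one, whereas the error here is heavy-tailed. Maximum gradient embeddings [14] handle all center sets at once, with losses that depend on $n$. Later algorithms reach a constant approximation in almost linear time [8, 10], but they use other methods and say nothing about this sampler.

**Our contribution.** The random shift in [5] can be read as one number added to all coordinates (a *common shift*) or as one number per coordinate (*independent shifts*). The distortion proof there covers both. We determine the exponent of $d$ in the approximation ratio in each case, and it is not 2 in either.

- With a common shift, the worst-case ratio is $\Theta(d^3\log k)$ for all $d\ge2$ and $k\ge4$ (Theorems 3.3 and 5.1). In particular, the bound $O(d^2\log k)$ is false in this model. The upper bound holds in both models.
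- With independent shifts, the ratio is $O(d\log^5(kd))$ and $\Omega(d\min\{d,\log k\}\log k)$ (Theorems 4.4 and 5.2).
- With one tree the ratio is $\Omega(\Delta)$, and with two it is $\Omega(\log\Delta)$ (Proposition 5.3).

For independent shifts we do not determine the logarithmic factors. When $d=O(\log k)$, our bounds place that ratio between $d^2\log k$ and $d^3\log k$.

Both exponents are explained by one situation. Call a point *lopsided* if it is close to a center in one tree and far from all centers in the other two. A single cut in the first tree then gives its neighbors a very large sampling weight.

– We first show that this inflates the cost of a cluster by a factor $O(d)$ in expectation, even if the earlier centers are chosen after seeing the trees.

– For independent shifts, we show that the algorithm rarely makes a point lopsided. Doing so requires an unlikely sample, unless the point was already more lopsided at a larger scale. This gives a recursive inequality that we can solve.

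– For a common shift, we use arithmetic progressions to make a point lopsided with constant probability, which matches the first bound.

## 2 Preliminaries

**Basic notation.** The input $P\subset\mathbb R^d$ may contain repeated points and has more than $k$ distinct ones. Unless stated otherwise, $d,k\ge2$. Let $\operatorname{cost}(S)=\sum_{x\in P}\min_{c\in S}\|x-c\|_2^2$, and let $\mathrm{OPT}$ be the optimum for $k$ centers. We write $\rho(x,y)=\|x-y\|_1$, and $B(y,a)$ for the closed $\ell_\infty$-ball of radius $a$ around $y$. The *width* of a set is the sum of the side lengths of its bounding box. A *scale* is an integer power of two. The symbol $\lesssim$ hides absolute constants, and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$ for a random variable $X$.

**Tree embeddings.** The construction of [5] uses a number $M$ between the diameter of $P$ and twice the diameter. We take $M$ to be a scale. For upper bounds this is a rescaling, and for lower bounds it is an admissible choice.

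Tree $j\in\{1,2,3\}$ has a shift $\theta_j\in[0,M)^d$. Its coordinates are uniform, and are either all equal or independent. The three trees are independent of each other. For a scale $R\le M$, the *$R$-cells* of tree $j$ are the half-open cubes of the grid $\theta_j+R\mathbb Z^d$. For $R\ge2M$ the only cell is the whole space, which represents the root.

Let $\sigma_j(K)$ be the least scale at which the set $K$ lies in one cell of tree $j$, or zero if $K$ is a single point. Then $\sigma_j(x,y)=\sigma_j(\{x,y\})$ is an ultrametric, and it is at least $\|x-y\|_\infty$ on $P$. Put $\sigma_j(x,S)=\min_{c\in S}\sigma_j(x,c)$, $\sigma_j(x,\emptyset)=2M$, and $\sigma=\min_j\sigma_j$. A union bound over coordinates gives
$$\Pr[\sigma_j(K)>R]\le \operatorname{width}(K)/R .\tag{1}$$

Let $h_j(K,a)$ count the hyperplanes of the $a$-grid of tree $j$ that cut $K$. This number is determined by $\theta_j\bmod a$. Given that value, each such hyperplane belongs to the $R$-grid with probability at most $a/R$, in both models. Hence, for scales $R\ge a$,
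$$\Pr[\sigma_j(K)>R\mid\theta_j\bmod a]\le h_j(K,a)\,\frac aR,\qquad\text{and}\qquad h_j(B(y,a),a)\le2d.\tag{2}$$

**The algorithm.** Let $w_S(x)=\sigma(x,S)^2$ and $w_S(A)=\sum_{x\in A}w_S(x)$. Let $\hat w_S(x)$ be the squared multi-tree distance of [5] from $x$ to $S$, divided by $d$. With the edge lengths used there, $w_S\le\hat w_S\le4w_S$, and $\hat w_S$ does not increase as $S$ grows.

Fast$k$-means++ builds sets $\emptyset=S_0\subset\dots\subset S_k$, drawing each new center with probability proportional to $\hat w_{S_i}$. We call these the *sets of the run*. Our upper bounds also hold when each point is assigned to its nearest center in the trees.

We use Dasgupta's potential argument [6], which was adapted to monotone weights in [5].

**Lemma 2.1.** *Fix the trees and a partition of $P$ into $k$ nonempty parts. For a part $A$, let $Z_A$ be the value of $w_S(A)$ just after the first center in $A$ is opened, or zero if none is. Then $\mathbf E\,w_{S_k}(P)\lesssim\log k\sum_A\mathbf EZ_A$.*

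## 3 Analysis of Fast$k$-means++

The usual analysis bounds the weight of a point $s$ by the weight of a nearby point $y$. We need a substitute for that step.

Let $y,s\in P$, and let $K$ be a set of width at most $r$ that contains both. Define
$$G_a=\min\Big\{1,\frac{\max\{\sigma(K),r\}}a\Big\}^2,\qquad \Gamma(y,s,K,r)=\sup_{S,\,a}\;w_S(s)\,G_a .$$
The supremum is over all $S\subseteq P$ and all scales $a\ge\sigma(y,S)$, so $\Gamma$ depends only on the trees. Let $\Gamma^\circ\le\Gamma$ be the same supremum restricted to the sets of the run.

For intuition, suppose that typical points of a cluster have weight $a^2$. Then $w_S(s)/a^2$ is the sampling bias toward $s$, and $a^2G_a$ bounds the weight left at a typical point of $K$ after $s$ is opened.

**Lemma 3.1.** *In both models, $\mathbf E\,\Gamma\lesssim d\,r^2$ and $\|\Gamma\|_{5/4}\lesssim d^{6/5}r^2$.*

The next lemma shows that this is all we need in place of the triangle inequality.

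**Lemma 3.2.** *If $\mathbf E\,\Gamma^\circ\le\lambda r^2$ for all $y,s,K,r$ as above, then*
$$\mathbf E\,w_{S_k}(P)\lesssim(\lambda+\log d)\,d\log k\cdot\mathrm{OPT}.$$

The proofs are in Appendix A. Since $\|x-c\|_2^2\le d\,\sigma(x,c)^2$, we have $\operatorname{cost}(S_k)\le d\,w_{S_k}(P)$. Taking $\lambda=O(d)$ gives our first guarantee.

**Theorem 3.3.** *In both models, $\mathbf E\operatorname{cost}(S_k)=O(d^3\log k)\cdot\mathrm{OPT}$.*

A random projection to $O(\log k)$ dimensions preserves the $k$-means cost of every partition into $k$ parts within a factor 2, with probability at least $0.9$ [12]. On that event, running Fast$k$-means++ on the projected points yields a partition of expected cost $O(\log^4k)\cdot\mathrm{OPT}$. This supplies a polylogarithmic guarantee of the kind used in [7].

## 4 Independent Shifts

In this section the shifts are independent, and $L=C_0\log(kd)$ for a large absolute constant $C_0$. A quantity is *negligible* if it is at most $(kd)^{-c}$, where $c$ can be made as large as we wish by increasing $C_0$. The proofs are in Appendix B.

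We say that $z$ is *regular for $y$* if both of the following hold:

1. $\rho(y,z)\le L\,\sigma(y,z)$, or $\sigma(y,z)=2M$.
2. $h_j(\{y,z\},a)\le6L$ for every tree $j$ and every scale $a\ge\rho(y,z)/L$.

A fixed pair is irregular with probability exponentially small in $L$. This benefit of independent shifts is familiar from work on the earth mover distance [1, 3]. However, the centers are not fixed, and a union bound over $P$ would introduce a dependence on $n$. We instead bound the largest possible sampling probability of each point, borrowing the notion of sensitivity from coresets [11].

**Lemma 4.1.** *There are random variables $X_z$, for $z\in P$, that depend only on the trees and satisfy*
$$w_S(z)\le X_z\,w_S(P)\ \text{ whenever }|S|\le k,\qquad\sum_z\|X_z\|_{5/4}\le(kd)^{O(1)}.$$
*For each $y\in P$, the event $\mathcal R_y$ that every center in $S_k$ is regular for $y$ fails with negligible probability.*

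Fix $y$, a tree $i$, and scales $a\le R$. Let $\Lambda_i(a,R)$ be the event that $\mathcal R_y$ holds and some set $S$ of the run satisfies
$$\sigma_i(y,S)\le a,\qquad\sigma_j(y,S)>R\ \text{ for both }j\ne i.$$
Let $\mathcal F_i(a,R)$ be the $\sigma$-field generated by $\theta_i\bmod R$ and by $\theta_j\bmod a$ for $j\ne i$. The following bound on lopsidedness is the main step.

**Lemma 4.2.** *Almost surely, $\Pr[\Lambda_i(a,R)\mid\mathcal F_i(a,R)]\lesssim L^2a/R$.*

It improves Lemma 3.1 along the run.

**Lemma 4.3.** *We have $\mathbf E\,\Gamma^\circ\lesssim L^2\log d\cdot r^2$.*

This removes one factor of $d$. Regularity removes another, because a regular pair satisfies $\|y-z\|_2^2\le L\,\sigma(y,z)^2$. We must also show that the rare runs with irregular centers do not dominate the expectation, which we do by a change of measure.

**Theorem 4.4.** *With independent shifts,*
$$\mathbf E\operatorname{cost}(S_k)=O\big(d\,\log^3(kd)\,\log d\,\log k\big)\cdot\mathrm{OPT}.$$

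## 5 Lower Bounds

The proof of Theorem 3.3 loses a factor $d$ three times. Tree distances inside a cluster may behave like $\ell_1$ distances. Lopsidedness may bias the choice of its first center. Finally, tree distances between clusters may behave like $\ell_\infty$ distances. With a common shift, one instance incurs all three losses.

**Theorem 5.1.** *For a common shift and all $d\ge2$, $k\ge4$, there is an input with $\mathbf E\operatorname{cost}(S_k)=\Omega(d^3\log k)\cdot\mathrm{OPT}$.*

With independent shifts the first loss remains, and the third can be produced by using many centers.

**Theorem 5.2.** *For independent shifts and all $d\ge2$, $k\ge4$, there is an input with $\mathbf E\operatorname{cost}(S_k)=\Omega(d\min\{d,\log k\}\log k)\cdot\mathrm{OPT}$.*

The third tree cannot be dropped.

**Proposition 5.3.** *Let $k=2$ and $P=\{0,1,\Delta\}\subset\mathbb R$, where $\Delta\ge2$ is a scale. The expected ratio is $\Omega(\Delta)$ with one tree and $\Omega(\log\Delta)$ with two.*

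The proofs are in Appendix C. The factor $\log k$ arises from coupon collecting, as in [2]. We use the exponential clocks of [13] and a layout of a core, an outlier and coupons like that of [15]. The new part is their placement relative to the grids.

## 6 Conclusions

Fast$k$-means++ has a guarantee that depends only on $d$ and $k$, even without rejection. The expected distortion does not determine that guarantee: how the shift is drawn changes the exponent of $d$ from 3 to 1. Implementations should therefore shift the coordinates independently. It remains open whether Theorem 5.2 is tight.

## A Proofs Omitted from Sections 2 and 3

**Proof of Lemma 2.1.** After $i$ steps, let $n_i\ge k-i$ be the number of parts without a center, and let $U_i$ be their union. Write $\hat w_i=\hat w_{S_i}$ and put
$$\Psi_i=(i-k+n_i)\,\hat w_i(U_i)/n_i,$$
or zero if $n_i=0$. Then $\Psi_0=0$ and $\Psi_k=\hat w_k(U_k)$.

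Given that the next center falls in $U_i$, the part it hits has expected weight at least $\hat w_i(U_i)/n_i$, by Cauchy–Schwarz. Since weights are monotone, $\Psi$ does not increase in expectation in this case. The other case has probability $\hat w_i(P\setminus U_i)/\hat w_i(P)$ and increases $\Psi$ by at most $\hat w_i(U_i)/n_i$. Thus
$$\mathbf E[\Psi_{i+1}-\Psi_i]\le\mathbf E\,\hat w_i(P\setminus U_i)/(k-i).$$
Sum over $i$, add $\mathbf E\,\hat w_k(P\setminus U_k)$, and use $\hat w_i(P\setminus U_i)\le4\sum_AZ_A$. ∎

**Proof of Lemma 3.1.** If $r=0$ then $\Gamma=0$. Otherwise round $r$ up to a scale. Since $G_a=1$ for all $a\le r$, it suffices to consider $a\ge r$.

If $\sigma(s,S)\le a$, then $w_S(s)G_a\le\max\{\sigma(K),r\}^2$. Otherwise $\sigma(s,S)=2R$ for a scale $R$ with $a\le R\le M$. Choose a tree $i$ and a center $c\in S$ with $\sigma_i(y,c)\le a$. Then $c\in B(y,a)$, and every tree separates $s$ from $c$ at scale $R$. By the ultrametric inequality, the following event holds:
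$$E_i(a,R):\qquad\sigma_i(K)>R,\quad\text{and}\quad\max\{\sigma_j(K),\sigma_j(B(y,a))\}>R\ \text{ for both }j\ne i.$$
Therefore, for $p\in\{1,5/4\}$,
$$\Gamma^p\le\max\{\sigma(K),r\}^{2p}+\sum_i\ \sum_{r\le a\le R}(2R)^{2p}\,G_a\,\mathbf 1[E_i(a,R)].\tag{3}$$
By (1), $\Pr[\sigma(K)>R]\le(r/R)^3$. Since $2p<3$, the first term has expectation $O(r^{2p})$.

Let $g_j=\min\{1,\max\{\sigma_j(K),r\}/a\}$. It is determined by $\theta_j\bmod a$, and $G_a\le\prod_{j\ne i}g_j$. By (1),
$$\mathbf Eg_j\le\frac ra\Big(1+\log_2\frac ar\Big)\lesssim(r/a)^{7/8}.\tag{4}$$
By (1) and (2),
$$\mathbf E\Big[g_j\,\mathbf 1\big[\max\{\sigma_j(K),\sigma_j(B(y,a))\}>R\big]\Big]\le\min\Big\{\mathbf Eg_j,\ \frac rR+\frac{2da}R\,\mathbf Eg_j\Big\}.$$
The trees are independent, so
$$\mathbf E\big[G_a\mathbf 1[E_i(a,R)]\big]\lesssim\frac rR\Big(\frac ra\Big)^{7/4}\min\Big\{1,\frac{da}R\Big\}^2.\tag{5}$$
Multiplying by $R^{2p}$ and summing over scales $R$ gives $O\big(r\,(da)^{2p-1}(r/a)^{7/4}\big)$. Since $2p-1<7/4$, the sum over $a\ge r$ converges geometrically. Hence $\mathbf E\,\Gamma^p\lesssim d^{2p-1}r^{2p}$. ∎

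**Proof of Lemma 3.2.** For $x,y,s\in P$, let $K_{ys}=\{s\}\cup B(y,\rho(s,y)/d)$. This set has width at most $3\rho(s,y)$. Define
$$\Gamma_{xys}=\Gamma\big(y,s,\{x,y,s\},\rho(x,y)+\rho(s,y)\big),\qquad\Gamma_{ys}=\Gamma\big(y,s,K_{ys},3\rho(s,y)\big),$$
$$\nu_{xy}=\max_{(i,j,l)}\ \min\big\{\sigma_i(x,y),\ \sigma_j(x,y),\ \sigma_l\big(B(y,d\rho(x,y))\big)\big\},$$
where $(i,j,l)$ ranges over the orderings of the three trees. With $\rho=\rho(x,y)$, inequality (1) gives
$$\Pr[\nu_{xy}>R]\lesssim(\rho/R)^2\min\{1,d^2\rho/R\}.$$
It follows that $\mathbf E\nu_{xy}^2\lesssim\rho^2\log d$ and $\|\nu_{xy}^2\|_{5/4}\lesssim d\rho^2$.

For a partition of $P$ into $k$ nonempty parts, put
$$V=\sum_A\Big(\frac1{|A|^2}\sum_{x,y,s\in A}\Gamma_{xys}+\frac1{|A|}\sum_{y,s\in A}\Gamma_{ys}+\frac1{|A|}\sum_{x,y\in A}\nu_{xy}^2\Big),$$
and define $V^\circ$ in the same way from $\Gamma^\circ$. We claim that
$$\mathbf E[w_{S_k}(P)\mid\text{trees}]\lesssim\log k\cdot\mathbf E[V^\circ\mid\text{trees}]\le V\log k.\tag{6}$$

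Fix the trees and a part $A$ of size $N$. Condition on the set $S$ just before the first center in $A$ is opened. Write $w=w_S$ and $W=w(A)>0$. The conditional expectation of $Z_A$ is at most
$$4\sum_{s,x\in A}\frac{w(s)}W\,u^2,\qquad\text{where }u=u(s,x)=\min\{\sigma(x,S),\sigma(x,s)\}.$$
If $w(s)<w(x)$, exchanging $s$ and $x$ does not decrease the term. At the cost of a factor 2, we keep only the pairs with $w(s)\ge w(x)$.

Choose a scale $a$ with $2W/N\le a^2<8W/N$. At least half of the points $y\in A$ have $\sigma(y,S)\le a$. Fix one of them and divide the pairs into three classes.

*Class 1: $u\le a$.* Then $u\le\min\{a,\sigma(\{x,y,s\})\}$, so the term is at most $8\Gamma^\circ_{xys}/N$.

*Class 2: $u>a$ and $\sigma(K_{ys})>a$.* Since $u^2\le w(x)$, the terms with a given $s$ sum to at most $w(s)$. This is at most $\Gamma^\circ_{ys}$, because $G_a=1$ for the set $K_{ys}$.

*Class 3: $u>a$ and $\sigma_j(K_{ys})\le a$ for some $j$.* Choose $i$ with $\sigma_i(y,S)\le a$. As $\sigma(s,S)\ge\sigma(x,S)\ge u>a$, both $\sigma_i(x,y)$ and $\sigma_i(s,y)$ are at least $u$. In particular $i\ne j$.

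From $\sigma_j(x,s)\ge u>\sigma_j(K_{ys})$ we get $\sigma_j(x,y)\ge u$ and $x\notin K_{ys}$. The latter implies $\rho(s,y)<d\rho(x,y)$. So the ball $B(y,d\rho(x,y))$ contains both $x$ and $s$, and its value of $\sigma_l$ in the third tree is at least $u$. Thus $u\le\nu_{xy}$, and the terms with a given $x$ sum to at most $\nu_{xy}^2$.

Averaging over the at least $N/2$ admissible points $y$ bounds the whole sum by a constant times the summand of $V^\circ$ for $A$. Lemma 2.1 now gives (6).

Finally, take an optimal partition. Then
$$\sum_A\frac1{|A|}\sum_{x,y\in A}\rho(x,y)^2\le2d\cdot\mathrm{OPT},\tag{7}$$
so $\mathbf EV^\circ\lesssim(\lambda+\log d)\,d\cdot\mathrm{OPT}$. ∎

We record two further consequences of Lemma 3.1 and (7) for an optimal partition. First, $\mathbf EV\lesssim d^2\,\mathrm{OPT}$. Second, the $5/4$-norms of the individual terms of $V$, with their coefficients, sum to $O(d^3)\cdot\mathrm{OPT}$.

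## B Proofs Omitted from Section 4

**Proof of Lemma 4.1.** First consider a fixed pair $y,z$ with $\rho=\rho(y,z)>0$. Coincident points are always regular.

For $a\le M$, the two points share an $a$-cell of a given tree with probability
$$\prod_t\max\{0,1-|y_t-z_t|/a\}\le e^{-\rho/a}.$$
Apply this at the largest scale that is at most $M$ and less than $\rho/L$. It shows that the first regularity condition fails with probability at most $3e^{-L}$.

The count $h_j(\{y,z\},a)$ is nonincreasing in $a$. It is a sum of independent Bernoulli variables, some of them constant, with mean at most $\rho/a$. A Chernoff bound at the least scale $a\ge\rho/L$ shows that the second condition fails with probability at most $3\cdot2^{-6L}$. So a fixed pair is irregular with negligible probability.

Now let $z$ lie in an optimal cluster $A$ of size $N$. For $x\in A$ put
$$\gamma_{xz}=\Gamma(x,z,\{x,z\},\rho(x,z))/\rho(x,z)^2,$$
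or $\gamma_{xz}=1$ if the points coincide. Let $|S|\le k$. We may assume $W=w_S(A)>0$. Choose a scale $a$ with $2W/N\le a^2<8W/N$. At least half of the points $x\in A$ have $\sigma(x,S)\le a$, and each of them gives
$$w_S(z)\le\gamma_{xz}\big(\rho(x,z)^2+a^2\big).$$
Since $w_S(P)\ge\max\{W,\mathrm{OPT}/d\}$, we may take
$$X_z=\frac2N\sum_{x\in A}\gamma_{xz}\Big(\frac{d\,\rho(x,z)^2}{\mathrm{OPT}}+\frac8N\Big).$$
Lemma 3.1 and (7) give $\sum_z\|X_z\|_{5/4}\lesssim d^{6/5}(d^2+k)$.

Given the trees, $z$ is opened with probability at most $4kX_z$. By Hölder's inequality,
$$\Pr[\mathcal R_y\text{ fails}]\le4k\sum_z\|X_z\|_{5/4}\,\Pr[z\text{ is irregular for }y]^{1/5},$$
which is negligible. ∎

**Proof of Lemma 4.2.** Let $\kappa$ be the least number such that the conditional probability is almost surely at most $\kappa a/R$ for all $i,a,R$. The event $\Lambda_i(a,R)$ implies $\sigma_j(B(y,a))>R$ for $j\ne i$, so $\kappa\le2d$ by (2). We will prove that $\kappa\le O(L^2)+\kappa/2$.

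By symmetry take $i=1$. Put $\ell=R/a$, and condition on $\mathcal F=\mathcal F_1(a,R)$ throughout. We may assume $R\le M$, since otherwise the event is empty. We may also assume $\ell\ge L$, since otherwise the bound $L^2/\ell$ is trivial.

Let $Q$ consist of the input points in the $a$-cell of $y$ in tree 1, and let
$$Q'=\{z\in Q:\ h_j(\{y,z\},a)\le6L\text{ for }j=2,3\}.$$
Both sets contain $y$ and are determined by $\mathcal F$. For $z\in Q'$, the variables $u_2=\sigma_2(y,z)$ and $u_3=\sigma_3(y,z)$ are independent. By (2),
$$\Pr[u_j>v]\le6La/v\qquad\text{for all scales }v\ge a.\tag{8}$$
Let $Q^*$ consist of those $z\in Q'$ with $u_2,u_3>R$.

For each scale $m>R$, let $\beta_m$ be the least scale that is at least $10\,\ell\sqrt{m/R}$. Let $\bar d$ be the least scale that is at least $d$. We set aside three exceptional events.

- **(a)** More than half of the points of $Q'$ have $\max\{u_2,u_3\}>R$. By (8) and Markov's inequality, this has probability at most $24L/\ell$.
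- **(b)** $\sigma_2(B(y,a))>\bar dR$. By (2), this has probability at most $2/\ell$.
- **(c)** $\Lambda_j(m,\beta_mm)$ holds for some $j\in\{2,3\}$ and some scale $m>R$. Since $\mathcal F\subseteq\mathcal F_j(m,\beta_mm)$, this has probability at most $2\sum_m\kappa/\beta_m\le\kappa/(2\ell)$.

Suppose that $\Lambda_1(a,R)$ holds and none of (a)–(c) does. The first center opened in $Q$ is regular for $y$, so it lies in $Q'$. By the definition of $\Lambda_1(a,R)$ it then lies in $Q^*$.

Let $S$ be the set just before this center is opened. Put $b_j=\sigma_j(y,S)$ and $m=\min_jb_j$. We have $b_1>a$ and $b_2,b_3>R$. Every point of $Q'$ with $u_2,u_3\le R$ has the same three tree distances to $S$ as $y$. As (a) fails,
$$w_S(Q)\ge m^2|Q'|/2.$$

For $z\in Q^*$, the ultrametric inequality gives
$$\sigma(z,S)\le\min\big\{b_1,\ \max\{b_2,u_2\},\ \max\{b_3,u_3\}\big\}.$$
If $m=b_1$, this is at most $m$. Otherwise $m=b_j>R$, where $\{j,l\}=\{2,3\}$. Since $\mathcal R_y$ holds and (c) fails, $\min\{b_1,b_l\}\le\beta_mm$. So $\sigma(z,S)$ is at most both $\max\{m,u_j\}$ and $\max\{\beta_mm,u_l\}$, and therefore
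$$\sigma(z,S)\le\max\big\{m,\ \min\{u_j,\beta_mm\},\ \min\{u_2,u_3\}\big\}.$$
As (b) fails, $u_2\le\bar dR$. In every case,
$$\frac{w_S(z)}{m^2}\le Y_z:=1+\frac{\min\{u_2,u_3,\bar dR\}^2}{R^2}+\sum_{j=2,3}\ \sum_{v>R}\frac{\min\{u_j,\beta_vv\}^2}{v^2},$$
where $v$ ranges over scales. Consequently
$$\frac{w_S(Q^*)}{w_S(Q)}\le Y:=\frac2{|Q'|}\sum_{z\in Q^*}Y_z.$$

The variable $Y$ depends only on the trees. Given the trees, consider the event that the first center in $Q$ lies in $Q^*$ and is drawn at a step where the last inequality holds. Conditioning on that step and on the preceding centers shows that this event has probability at most $4Y$.

It remains to bound $\mathbf EY$. For $z\in Q'$, independence and (8) give
$$\mathbf E\big[Y_z\mathbf 1[z\in Q^*]\big]\lesssim\frac{L^2}{\ell^2}+\frac{L^2\log d}{\ell^2}+\frac L\ell\sum_{v>R}\frac{La\,\beta_v}{v}\lesssim\frac{L^2}\ell.$$
The last step uses $\ell\ge L\ge\log d$ and $a\beta_v/v\lesssim\sqrt{R/v}$. Adding the exceptional events, we get
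$$\Pr[\Lambda_1(a,R)\mid\mathcal F]\le\big(O(L^2)+\kappa/2\big)/\ell.$$
Thus $\kappa\le O(L^2)+\kappa/2$. Since $\kappa$ is finite, $\kappa=O(L^2)$. ∎

**Proof of Lemma 4.3.** By Lemmas 3.1 and 4.1 and Hölder's inequality, the complement of $\mathcal R_y$ contributes $O(r^2)$.

On $\mathcal R_y$, we use (3) with $p=1$. For $\Gamma^\circ$, the term $(i,a,R)$ is needed only if some set $S$ of the run has $\sigma_i(y,S)\le a$ and $\sigma(s,S)>R$. By (5), the terms with $R>d^2a$ contribute
$$O\Big(\sum_{a\ge r}ra\,(r/a)^{7/4}\Big)=O(r^2).$$

For each $a$, there remain $O(\log d)$ values of $R$. Take $i=1$ by symmetry, and split the term into two cases.

First, suppose that $\sigma_j(K)>R$ for some $j\ne1$. Apply (1) to trees $1$ and $j$, and (4) to the remaining tree. The expected contribution is $O\big(r^2(r/a)^{7/8}\big)$.

Otherwise $\sigma_j(y,S)=\sigma_j(s,S)>R$ for $j=2,3$, so $\Lambda_1(a,R)$ holds. The variable $g_2g_3\mathbf 1[\sigma_1(K)>R]$ is determined by $\mathcal F_1(a,R)$. By Lemma 4.2, the expected contribution is at most a constant times
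$$R^2\cdot\frac rR\Big(\frac ra\Big)^{7/4}\cdot\frac{L^2a}R=L^2r^2(r/a)^{3/4}.$$
Both bounds are summable over the scales $a\ge r$. ∎

**Proof of Theorem 4.4.** Call $z$ *bad* if
$$\sum_{x\in P}X_x\,\mathbf 1[z\text{ is irregular for }x]>\frac1{kd}.$$
This depends only on the trees and on the location of $z$. By the inequalities of Hölder and Markov, each point is bad with negligible probability. By the same inequalities, the event
$$\mathcal G:\qquad\sum_{z\text{ bad}}X_z\le\frac1{4kd^3}$$
fails with negligible probability. We bound the contributions of three cases to the expected cost.

*No center is bad.* The points $x$ for which $\mathcal R_x$ fails have total weight at most $w_{S_k}(P)/d$. Their total cost is therefore at most $w_{S_k}(P)$. Every other point $x$ costs at most $L\,w_{S_k}(x)$, by the first regularity condition and the inequality $\|v\|_2^2\le\|v\|_1\|v\|_\infty$. Thus $\operatorname{cost}(S_k)\le(L+1)\,w_{S_k}(P)$. By Lemmas 3.2 and 4.3, this case contributes $O(dL^3\log d\log k)\cdot\mathrm{OPT}$.

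*The event $\mathcal G$ fails.* By (6), the contribution is $O(d\log k)\cdot\mathbf E\big[V\mathbf 1[\mathcal G\text{ fails}]\big]$. By Hölder's inequality this is $O(\mathrm{OPT})$.

*The event $\mathcal G$ holds and some center is bad.* Fix the trees. Form $P'$ from $P$ by repeating each bad point $d^3$ times, keeping the copies in the same part. On $\mathcal G$,
$$\hat w_S(P')\le(1+1/k)\,\hat w_S(P)\qquad\text{whenever }|S|\le k.$$
Hence any sequence of $k$ locations that contains a bad one is at least $d^3/e$ times as likely in a run on $P'$ as in a run on $P$, with the same trees. Applying (6) to $P'$ gives
$$\mathbf E\big[w_{S_k}(P)\,\mathbf 1[\text{some center is bad}]\ \big|\ \text{trees}\big]\lesssim\frac{V'\log k}{d^3},$$
where $V'$ is the variable $V$ for $P'$.

The parts of $P'$ are no smaller than those of $P$, and each term of $V$ is repeated at most $d^9$ times. So $V'$ is at most $V$ plus $d^9$ times the terms of $V$ that involve a bad point. Applying Hölder's inequality term by term gives $\mathbf EV'\lesssim d^2\,\mathrm{OPT}$. Since $\operatorname{cost}(S_k)\le d\,w_{S_k}(P)$, this case contributes $O(\log k)\cdot\mathrm{OPT}$. ∎

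## C Proofs Omitted from Section 5

Both constructions have exactly $k+1$ distinct locations, so exactly one location stays unopened. We use multiplicities for convenience. Spreading each repeated point over a sufficiently small ball gives the same bounds for distinct points.

Some locations are *anchors*. Their multiplicity is so large that, for any trees, all anchors are opened first with probability at least $1/2$. We condition on this.

There are also $q$ *coupons*, each of multiplicity $\omega=\lfloor N\ln(2q)/4\rfloor$, where $N\ge16$ is a parameter. For the trees we consider, every coupon shares a unit cell with an anchor in some tree. Its total sampling weight is then at most $4\omega$.

To generate the remaining choices, give each location an independent unit-rate Poisson process on $[0,\infty)^2$. Read the two coordinates as time and height. A location opens at the first of its points whose height is below its current total weight $\hat w$. This produces the order of the algorithm.

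A coupon has no point in $[0,1/N]\times[0,4\omega]$ with probability at least $1/(2q)$. So with probability at least $1-e^{-1/2}$, some coupon has no such point and is still closed at time $1/N$. This event depends only on the coupons' processes. If it occurs and all other locations open by time $1/N$, the unopened location is a coupon.

**Proof of Theorem 5.1.** Let $D$ be a scale with $d/4<D\le d/2$. We use two blocks of $D$ coordinates and set the other coordinates to zero. Let $v=(1,2,\dots,D)$, let $\mathbf 1$ be the all-ones vector, and put $N=16D^2$ and $q=\lfloor(k-2)/2\rfloor$. The locations are as follows, with $1\le i\le q$.

| Role | Location | Multiplicity |
|---|---|---|
| core $y$ | $(v,\ v/D)$ | $N$ |
| outlier $s$ | $\big(v-\tfrac1{2D}\mathbf 1,\ (v-\mathbf 1)/D\big)$ | $1$ |
| anchor $c$ | $(v+\tfrac12\mathbf 1,\ v/D)$ | large |
| anchor $z_i$ | $(v+4Di\,\mathbf 1,\ v/D)$ | large |
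| coupon $z_i'$ | $z_i+(\tfrac12\mathbf 1,\ 0)$ | $\omega$ |

If $k$ is odd, add the anchor $z_{q+1}$. Opening everything except $s$ shows that $\mathrm{OPT}\le\|s-y\|_2^2=5/(4D)$.

Consider the event that the shift of tree 1 has fractional part in $(1-\frac1{2D},1)$, while the other two shifts have fractional parts in $(0,\frac12)$. It has probability $1/(8D)$, and it has three consequences.

- In tree 1, no unit grid value lies in $(t,t+\frac12]$ for an integer $t$. So $\sigma(y,c)=\sigma(z_i,z_i')=1$.
- In every tree, the shift is congruent modulo $D$ to a number in $(t-\frac1{2D},t+\frac12)$ for some $t\in\{1,\dots,D\}$. Coordinate $t$ then separates $s$ from $c$ at scale $D$, so $\sigma(s,c)\ge2D$.
- In the second block, the intervals between $s$ and $y$ cover $(0,1]$. So $\sigma(s,y)\ge2$.

All $z_i$ and $z_i'$ are at $\ell_\infty$-distance at least $4D$ from $y$ and $s$. Once the anchors are open, the core therefore has total weight in $[N,4N]$ until it opens. The outlier has weight at least $4D^2=N/4$ until it or the core opens.

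Put $T=1/N$. The following three events each have constant probability, and are independent of each other and of the coupons' processes:

1. The process of $s$ has a point in $[0,T/2]\times[0,N/4]$.
2. The process of $y$ has no point in $[0,T/2]\times[0,4N]$.
3. The process of $y$ has a point in $(T/2,T]\times[0,N]$.

Together they force both $s$ and $y$ to open by time $T$. Hence a coupon stays unopened with overall probability $\Omega(1/D)$. Its squared Euclidean distance to every other location is at least $D/4$, so it costs at least $\omega D/4=\Omega(D^3\log k)$. The expected cost is thus $\Omega(D^2\log k)$, while $\mathrm{OPT}=O(1/D)$. ∎

**Proof of Theorem 5.2.** Put $m=\min\{d,\lfloor\frac12\log_2k\rfloor\}$, $N=16$, and
$$q=\Big\lfloor\frac{k-1}{2^m+1}\Big\rfloor\ge\lfloor\sqrt k\rfloor-1.$$
Place an anchor at the origin, and $N$ points at $s=(1/d,\dots,1/d)$. For $1\le i\le q$, place anchors at the vertices of the cube $4ie_1+\{0,1\}^m\times\{0\}^{d-m}$, and a coupon at its center. Add anchors $4ie_1$ with $i>q$ until there are $k+1$ locations. Then $\mathrm{OPT}\le N/d$.

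A half-open unit interval that contains $1/2$ also contains $0$ or $1$. So every coupon shares a unit cell with an anchor in every tree.

Each tree separates $s$ from the origin at scale 1 with probability $1-(1-1/d)^d\ge1-1/e$. When all three do, $s$ has total weight at least $N$, and its own process opens it by time $1/N$ with constant probability. A coupon therefore stays unopened with constant probability. It costs at least $\omega m/4=\Omega(m\log k)$. ∎

**Proof of Proposition 5.3.** Take $M=\Delta$ and use $t\in\{1,2\}$ trees. Here $\mathrm{OPT}=1/2$.

The first center is $0$ with probability $1/3$. Given this and the trees, the second center is $1$ with probability at least $\sigma(0,1)^2/(32\Delta^2)$. The cost is then $(\Delta-1)^2$, so the expected cost is $\Omega(\mathbf E\,\sigma(0,1)^2)$.

For scales $1\le R\le\Delta$, we have $\Pr[\sigma(0,1)>R]=R^{-t}$. Hence $\mathbf E\,\sigma(0,1)^2\ge\sum_RR^{2-t}$, where the sum is over these scales. It is $\Omega(\Delta)$ for $t=1$ and $\Omega(\log\Delta)$ for $t=2$. ∎
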